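# Optimal Goodness-of-fit Tests and Confidence Balls under Arbitrary Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a regression function can be checked in a *target* population when all labels come from a *source* population. For every pair of covariate distributions, every bounded kernel, every sample size and every error probability up to $1/10$, the squared minimax separation radius is, up to constants, the root of an explicit equation in the generalized eigenvalues of two integral operators. The same root gives the optimal accuracy for estimating the target error of a given predictor, and the price of honest coverage for adaptive confidence balls. Our procedures attain these limits with no logarithmic loss and no use of the density ratio, which need not exist. For Sobolev classes and a density ratio with $\theta$ moments, three regimes appear. If $\theta\ge3$, the shift changes no rate. If $2\le\theta<3$, it slows testing although it does not slow estimation. If $\theta\le2$, testing is as hard as estimation and confidence balls cannot adapt at all.

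## 1 Introduction

Under *covariate shift*, the source and target populations share a regression function $f_*$ but have different covariate distributions $P$ and $Q$ (Shimodaira, 2000). Before a predictor $f_0$ is used in the target population, one wants to know whether it is accurate there. Hou and Xia (2026) formulated this as testing

$$H_0:\|f_*-f_0\|_{L^2(Q)}=0\quad\text{versus}\quad H_1:\|f_*-f_0\|_{L^2(Q)}>0 \tag{1.1}$$

from $n$ labelled source observations, with $f_*$ in a reproducing kernel Hilbert space (RKHS) $\mathsf H$.

They constructed bootstrap confidence balls around a truncated importance-weighted kernel ridge regression (IWKRR) estimator, and proved asymptotically exact coverage and consistency against fixed alternatives. Their density ratio $\rho=dQ/dP$ is known and bounded below. Their explicit rates need kernel eigenvalues decaying faster than $j^{-5}$ and more than seven moments of $\rho$, or $j^{-3}$ and five moments under an extra sub-Gaussian condition. They ask whether such conditions can be weakened and what happens when $\rho$ is unknown. Behind both questions lies a more basic one: *for a given shift, what is the smallest target error that source data can detect or certify?*

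We answer this question. Let $\alpha$ be the error probability and $u=\log(1/\alpha)$. Let $\nu_1(\lambda)\ge\nu_2(\lambda)\ge\cdots$ be the positive eigenvalues of the Rayleigh quotient

$$\frac{\|g\|_{L^2(Q)}^2-\lambda\|g\|_{\mathsf H}^2}{n\|g\|_{L^2(P)}^2+u\|g\|_{\mathsf H}^2}.$$

We call them *transfer eigenvalues*. The squared minimax separation radius in (1.1) has the order of the root $\Lambda_2$ of

$$\lambda=\max\Big\{\Big(u\sum_j\nu_j(\lambda)^2\Big)^{1/2},\ u\,\nu_1(\lambda)\Big\}. \tag{1.2}$$

There are two obstacles. The source, target and RKHS norms generally have no common orthogonal basis, so the problem is not a sequence model. We diagonalize only the two forms in the quotient, and this yields both an optimal test and a matching prior. The second obstacle is that $P$ is unknown. The usual comparison of empirical and population operators costs a logarithm, and we replace it by a direct bound on the inverse of the empirical operator.

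Our contributions are as follows. First, Theorem 4.1 proves (1.2), with constants that are uniform in $P$, $Q$, $n$ and $\alpha$. The optimal test does not use $P$, so knowing the density ratio is worth at most a constant factor. Second, the same theorem gives an optimal estimator of the target error of an arbitrary predictor. Third, Theorem 4.2 determines the optimal radius of honest confidence balls on every member of a nested family of RKHS balls, and attains all these radii at once. Finally, Section 4.4 derives sharp moment thresholds. The classical adaptation window $[\beta,2\beta]$ becomes $[\beta,(\theta-1)\beta]$ when $\rho$ has $\theta\in[2,3]$ moments.

### 1.1 Related work

*Covariate shift.* Ma et al. (2023) obtained minimax estimation rates, up to logarithms, for bounded and square-integrable density ratios. For a given pair $(P,Q)$, the estimation risk is characterized by convex programs in Pathak et al. (2024) and Liu et al. (2025); see also Lei et al. (2021). These are the closest instance-wise results, and they do not treat testing or confidence sets. The estimation rate appears below as a benchmark and is not claimed as new. Our first-stage estimator is an undersmoothed ridge regression, as in the pseudo-labelling method of Wang (2026).

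*Minimax testing.* Detection over ellipsoids goes back to Ermakov (1991) and Ingster (1993); see also Baraud (2002). Ingster et al. (2012) and Comminges and Dalalyan (2013) allow a separation norm that differs from the norm of the observations, but their quadratic forms are simultaneously diagonal. Yang et al. (2017) and Sang et al. (2026) study optimal kernel tests without shift. For $P=Q$, our dependence on $\alpha$ agrees with the sequence-model rates of Kim (2026). To our knowledge, the minimax radius of (1.1) was not known even under moment conditions on $\rho$.

*Confidence sets.* Without shift, the limits of adaptation are due to Li (1989), Juditsky and Lambert-Lacroix (2003), Baraud (2004), Cai and Low (2006) and Robins and van der Vaart (2006); see also Bull and Nickl (2013). From this literature we take the idea of estimating the error of a preliminary estimator on fresh data, and the reduction of lower bounds to testing.

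### 1.2 Notations

The RKHS $\mathsf H$ is separable and has a measurable kernel $k$, norm $\|\cdot\|$ and unit ball $\mathcal B$. We write $k_x=k(x,\cdot)$, $\mathcal I$ for the identity, and $\|\cdot\|_P,\|\cdot\|_Q$ for the $L^2$ norms. For an operator $A$, the symbols $\|A\|_1,\|A\|_2,\|A\|_\infty$ denote its trace, Hilbert–Schmidt and operator norms. The positive part of a self-adjoint $A$ is $A_+$, and $\preceq$ is the Loewner order. Throughout, $n\ge3$, $0<\alpha\le1/10$, $u=\log(1/\alpha)>2.3$ and $p\in\{1,2\}$.

## 2 Problem Formulation and Preliminaries

### 2.1 Tests and confidence balls in target distribution

We observe i.i.d. pairs with

$$Y_i=f_*(X_i)+\varepsilon_i,\qquad X_i\sim P,\qquad f_*\in\mathcal B,\qquad i=1,\dots,n,$$

and write $\mathbf X=(X_1,\dots,X_n)$. The noise law is unknown and satisfies Assumption 4.1 below. The target distribution $Q$ is known; Section 5 replaces it by an unlabelled sample. We do not assume $Q\ll P$.

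The *minimax separation radius* $\delta_*(f_0)$ is the infimum of those $\delta$ for which some test of

$$\{f\in\mathcal B:\|f-f_0\|_Q=0\}\quad\text{against}\quad\{f\in\mathcal B:\|f-f_0\|_Q\ge\delta\}$$

has both error probabilities at most $\alpha$, for all admissible noise laws. A ball with data-dependent centre $\hat f\in L^2(Q)$ and radius $\hat r$ is *honest* if $\mathbb P(\|\hat f-f_*\|_Q\le\hat r)\ge1-\alpha$ for every $f_*\in\mathcal B$ and every admissible noise law. In both definitions, procedures are allowed to depend on $P$.

### 2.2 Integral operators and transfer eigenvalues

Assume $\int k(x,x)\,d(P+Q)<\infty$. Then $L_P=\mathbb E_P[k_X\otimes k_X]$ and $L_Q=\mathbb E_Q[k_X\otimes k_X]$ are trace-class operators on $\mathsf H$. We have $L_Q=J^*J$, where $J:\mathsf H\to L^2(Q)$ is the natural map. We exclude the trivial case $L_Q=0$.

For a bounded operator $S\succeq u\mathcal I$ and $\lambda>0$, put

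$$A_S(\lambda)=\big(S^{-1/2}(L_Q-\lambda\mathcal I)S^{-1/2}\big)_+,\qquad B_S(\lambda)=S^{1/2}A_S(\lambda)S^{1/2}.$$

We measure operators in the norms

$$N_p(A)=\max\{u^{1-1/p}\|A\|_p,\ u\|A\|_\infty\}.$$

Since $\|A\|_2^2\le\|A\|_1\|A\|_\infty$, we have $N_2\le N_1$.

**Lemma 2.1.**

(a) *The rank of $A_S(\lambda)$ is at most the number of eigenvalues of $L_Q$ above $\lambda$. Its eigenvalues are*

$$\nu_j(\lambda)=\sup_{\dim V=j}\ \inf_{0\ne g\in V}\frac{(\|g\|_Q^2-\lambda\|g\|^2)_+}{\langle g,Sg\rangle}. \tag{2.1}$$

(b) *The equation $N_p(A_S(\lambda))=\lambda$ has a unique positive root $\Lambda_p(S)$. For every $\lambda>0$,*

$$\min\{\lambda,N_p(A_S(\lambda))\}\le\Lambda_p(S)\le\max\{\lambda,N_p(A_S(\lambda))\}. \tag{2.2}$$

(c) *The operator $B=B_S(\lambda)$ satisfies*

$$L_Q\preceq B+\lambda\mathcal I. \tag{2.3}$$

*Every finite-rank $B\succeq0$ satisfying (2.3) has $N_p(S^{-1/2}BS^{-1/2})\ge N_p(A_S(\lambda))$.*

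We use a population version of $S$ and, for $T\subset\{1,\dots,n\}$, an empirical version:

$$S_P=nL_P+u\mathcal I,\qquad S_T=\sum_{i\in T}k_{X_i}\otimes k_{X_i}+u\mathcal I.$$

Write $\Lambda_p=\Lambda_p(S_P)$ and $\hat\Lambda_{p,T}=\Lambda_p(S_T)$. Thus $\Lambda_2$ is the root of (1.2). Outside Lemma 2.1 and its proof, $\nu_j$ always refers to $S_P$.

## 3 Inference Procedure

### 3.1 Operator-weighted kernel ridge regression

Given $T$ and $p$, set $\lambda=\hat\Lambda_{p,T}$ and $B=B_{S_T}(\lambda)$, and define

$$\hat f_{p,T}=(B+\lambda\mathcal I)^{-1}B\;S_T^{-1}\sum_{i\in T}Y_ik_{X_i}. \tag{3.1}$$

This is a ridge estimator with a very small penalty, followed by a smoother adapted to the target.

The smoother is suggested by Hou and Xia (2026). Their population estimator is $(L_{P^w}+\lambda\mathcal I)^{-1}L_{P^w}f_*$, where $P^w$ is the reweighted source measure. Their *regularized transfer coverage* assumption is (2.3) for $B=L_{P^w}$, up to a constant. We treat that assumption as a constraint and no longer require $B$ to come from a weight function. By Lemma 2.1(c), our $B$ is the cheapest operator that meets the constraint.

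### 3.2 Estimating the target error

Split the sample into parts $T_0,T_1,T_2$, each of size at least $\lfloor n/3\rfloor$. For $h\in L^2(Q)$ define

$$\hat L(h)=\big(\langle\hat f_{2,T_1}-h,\ \hat f_{2,T_2}-h\rangle_Q\big)_+^{1/2},\qquad \hat\delta^2=\max\{\hat\Lambda_{2,T_1},\hat\Lambda_{2,T_2}\}. \tag{3.2}$$

As is usual for quadratic functionals, multiplying independent copies removes the unknown noise variance. Our test is

$$\phi=\mathbf 1\{\hat L(f_0)>11\hat\delta\}. \tag{3.3}$$

For adaptation, let $k=k^{(0)},k^{(1)},\dots,k^{(M)}$ be kernels such that each $k^{(m-1)}-k^{(m)}$ is positive semidefinite and each has a nonzero target operator. Their unit balls are nested: $\mathcal B=\mathcal B^{(0)}\supset\dots\supset\mathcal B^{(M)}$. A superscript $(m)$ marks quantities computed with $k^{(m)}$.

> **Algorithm 1 (adaptive $L^2(Q)$ confidence ball).**
>
> 1. Compute $\hat L$ and $\hat\delta$ from $T_1,T_2$ with the kernel $k$.
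> 2. For each $m$, compute $h_m=\hat f^{(m)}_{1,T_0}$ and $j_m=\lceil\hat\Lambda^{(m)}_{1,T_0}/\hat\delta^2\rceil$.
> 3. Among indices $m$ with the same value of $j_m$, retain only the smallest.
> 4. For each retained $m$, put $r_m=\hat L(h_m)+11\sqrt{j_m}\,\hat\delta$.
> 5. Output the retained pair $(\hat f,\hat r)=(h_m,r_m)$ with the smallest radius.

## 4 Theoretical Guarantees

We state the two main theorems first, then the four bounds from which they follow, and then examples.

### 4.1 Assumptions

**Assumption 4.1 (sub-Gaussian noise).** $\mathbb E[e^{t\varepsilon}\mid X]\le e^{t^2/2}$ for all $t\in\mathbb R$.

**Assumption 4.2 (source features).** For some $\kappa\ge1$, $\ \mathbb E_P[k(X,X)g(X)^2]\le\kappa^2\|g\|_P^2$ for all $g\in\mathsf H$.

Assumption 4.2 holds if $k(x,x)\le\kappa^2$. It also covers sub-Gaussian features: if $\|g\|_{L^4(P)}\le b\|g\|_P$ on $\mathsf H$, it holds with $\kappa^2=\max\{1,b^4\operatorname{tr}L_P\}$. Summing the assumption over an orthonormal basis gives $\mathbb E_Pk(X,X)^2\le\kappa^2\mathbb E_Pk(X,X)$, and hence $\operatorname{tr}L_P\le\kappa^2$.

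Neither assumption involves $Q$. A norm bound $R$ and a noise level $\sigma$ reduce to our normalization on dividing $Y$ by $\sigma$ and multiplying $k$ by $R^2/\sigma^2$. Both assumptions are in force from now on, and **the positive constants $c$ and $C$ depend only on $\kappa$.** They may change from line to line.

### 4.2 General optimality guarantees

**Theorem 4.1 (testing and error estimation).**

(a) *For every $f_0\in L^2(Q)$, the test (3.3) has level $\alpha$ conditionally on $\mathbf X$. Its power is at least $1-\alpha$ whenever $\|f_*-f_0\|_Q^2\ge C\Lambda_2$.*

(b) *For every $f_0$ with $\|f_0\|\le1/2$,*

$$c\,\Lambda_2\le\delta_*(f_0)^2\le C\,\Lambda_2.$$

(c) *For every $h\in L^2(Q)$, with probability at least $1-\alpha$,*

$$\big|\hat L(h)-\|f_*-h\|_Q\big|\le11\hat\delta\le C\sqrt{\Lambda_2}.$$

*If $\|h\|\le1/2$, no estimator of $\|f_*-h\|_Q$ has error at most $c\sqrt{\Lambda_2}$ with probability $1-\alpha$ for all $f_*\in\mathcal B$.*

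In part (c), the predictor $h$ need not belong to $\mathsf H$. The ball of radius $\hat L(h)+11\hat\delta$ around $h$ is honest. Its radius equals the true error of $h$ to first order whenever that error is much larger than $\sqrt{\Lambda_2}$.

**Theorem 4.2 (adaptive confidence balls).**

(a) *The output of Algorithm 1 is honest, also conditionally on $\mathbf X$. For every $m$ and every $f_*\in\mathcal B^{(m)}$, with probability at least $1-\alpha$,*

$$\hat r^2\le C\big(\Lambda_1^{(m)}+\Lambda_2\big).$$

(b) *Suppose that an honest ball satisfies $\mathbb P(\hat r\le r)\ge1-\alpha$ for all $f_*\in\mathcal B^{(m)}$. Then*

$$r^2\ge c\big(\Lambda_1^{(m)}+\Lambda_2\big).$$

*The bound $r^2\ge c\Lambda_2$ already follows if the size condition holds at a single $f_0$ with $\|f_0\|\le1/2$.*

The constants do not depend on the number $M$ of kernels. By the propositions below, $\Lambda_1^{(m)}$ is the order of the minimax squared estimation error over $\mathcal B^{(m)}$ at confidence $1-\alpha$. Honest adaptation to $\mathcal B^{(m)}$ is therefore possible exactly when $\Lambda_2\lesssim\Lambda_1^{(m)}$. All lower bounds hold even if the noise is known to be standard Gaussian.

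### 4.3 Finite-sample bounds

Say that a random element $\xi$ of $L^2(Q)$ has *proxy* $V$ if $\mathbb Ee^{\langle h,\xi\rangle_Q}\le e^{\langle h,Vh\rangle_Q/2}$ for all $h$.

**Proposition 4.1 (bias and variance).** *Conditionally on $\mathbf X$, we have $\hat f_{p,T}-f_*=b+\xi$. Here $b$ is deterministic with $\|b\|_Q^2\le4\hat\Lambda_{p,T}$, and $\xi$ has a finite-rank proxy $V$ with $N_p(V)\le\hat\Lambda_{p,T}$. Moreover,*

$$\mathbb P\big(\|\hat f_{1,T}-f_*\|_Q^2>36\hat\Lambda_{1,T}\mid\mathbf X\big)\le\alpha^2.$$

**Proposition 4.2 (error estimate).** *Let $h\in L^2(Q)$ depend only on $\mathbf X$ and $(Y_i)_{i\in T_0}$. For every $x\ge1$,*

$$\mathbb P\Big(\big|\hat L(h)-\|f_*-h\|_Q\big|>11\sqrt x\,\hat\delta\ \Big|\ \mathbf X\Big)\le6\alpha^{2x}.$$

**Proposition 4.3 (unknown source distribution).** *If $|T|\ge\lfloor n/3\rfloor$, then $\mathbb P(\hat\Lambda_{p,T}>C\Lambda_p)\le\alpha^2$.*

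**Proposition 4.4 (lower bounds).** *Let $\mathbb P_f$ be the law of the data when $f_*=f$ and the noise is standard Gaussian.*

(a) *If $\|f_0\|\le1/2$, then for every test $\psi$ there is $f\in\mathcal B$ with $\|f-f_0\|_Q^2\ge c\Lambda_2$ and $\mathbb E_{f_0}\psi+\mathbb E_f(1-\psi)>3\alpha$.*

(b) *For every estimator $\hat f$ there is $f\in\mathcal B$ with $\mathbb P_f(\|\hat f-f\|_Q^2\ge c\Lambda_1)>2\alpha$.*

### 4.4 Examples

Consistent inference needs no moment condition and no rate of spectral decay.

**Corollary 4.1 (consistency).** *Fix $P,Q,k,\alpha$. Then $\Lambda_p\to0$ as $n\to\infty$ if and only if every $g\in\mathsf H$ with $\|g\|_P=0$ has $\|g\|_Q=0$. In particular, $Q\ll P$ suffices.*

For rates, we compare the transfer eigenvalues with the density ratio. Let $\ell_\lambda(x)=\langle k_x,(L_Q+\lambda\mathcal I)^{-1}k_x\rangle$.

**Proposition 4.5 (comparison with the density ratio).** *Suppose $Q\ll P$. For every convex nonincreasing $\varphi:(0,\infty)\to[0,\infty)$,*

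$$\sum_{j:\,\nu_j(\lambda)>0}\varphi\Big(\frac1{n\nu_j(\lambda)}\Big)\le2\int\varphi\Big(\frac1\rho\Big)\,\ell_\lambda\,dQ.$$

For $\beta>1$, consider the condition

$$\sup_x\ell_\lambda(x)\le C_\ell\,\lambda^{-1/\beta}\qquad(0<\lambda\le1). \tag{4.1}$$

It holds if $k$ has a Mercer expansion in $L^2(Q)$ with uniformly bounded eigenfunctions and eigenvalues $O(j^{-\beta})$. One instance is the *Sobolev example*. There $Q$ is uniform on the circle $[0,1)$ and $\|g\|^2=\sum_{j\in\mathbb Z}(1+|j|)^\beta|g_j|^2$, where the $g_j$ are the Fourier coefficients of $g$. We denote its unit ball by $\mathcal B_\beta$.

For $\theta>1$ and $\Omega>1$, let $\mathcal P_\theta$ be the set of $P$ with $Q\ll P$ and $\mathbb E_P\rho^\theta\le\Omega$. Put $s=\theta-1$.

**Corollary 4.2 (bounded $\theta$-th moment).** *Assume (4.1) and $u\le n$. Uniformly over $P\in\mathcal P_\theta$,*

$$\Lambda_2\lesssim\Big(\frac{\sqrt u}n\Big)^{\frac{2\beta}{2\beta+1}}+\Big(\frac un\Big)^{\frac{s\beta}{s\beta+1}},\qquad \Lambda_1\lesssim n^{-\frac\beta{\beta+1}}+\Big(\frac un\Big)^{\frac{s\beta}{s\beta+1}}.$$

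*In the Sobolev example, the suprema over $\mathcal P_\theta$ have exactly these orders. The implied constants depend only on $\beta,\theta,\Omega,C_\ell$.*

**Corollary 4.3 (window of adaptation).** *In the Sobolev example, fix $\alpha$ and $\gamma\ge\beta$. Consider balls that are honest over $\mathcal B_\beta$ for every $P\in\mathcal P_\theta$. Their radius can have the order of the minimax estimation error for $\mathcal B_\gamma\times\mathcal P_\theta$, with probability $1-\alpha$ uniformly on that class, if and only if*

$$\gamma\le\beta\,\min\{2,\max\{1,\theta-1\}\}.$$

*One procedure, which does not depend on $\theta$ or $\gamma$, achieves this throughout the window.*

For fixed $\alpha$, the worst-case rates are as follows.

| Moments of $\rho$ | Squared estimation error | Squared separation radius | Adaptation window |
|---|---|---|---|
| $\theta\ge3$ | $n^{-\beta/(\beta+1)}$ | $n^{-2\beta/(2\beta+1)}$ | $[\beta,2\beta]$ |
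| $2<\theta<3$ | $n^{-\beta/(\beta+1)}$ | $n^{-s\beta/(s\beta+1)}$ | $[\beta,(\theta-1)\beta]$ |
| $1<\theta\le2$ | $n^{-s\beta/(s\beta+1)}$ | $n^{-s\beta/(s\beta+1)}$ | $\{\beta\}$ |

Ma et al. (2023) showed that a bounded $\chi^2$ divergence, the case $\theta=2$, preserves the estimation rate up to logarithms. The table shows that the same shift can remove the whole advantage of testing over estimation.

**Remark 1 (a fixed source).** The three regimes also occur for sources that do not change with $n$. In the Sobolev example, let $P$ have density $(1+a)x^a$ with $a>0$ and $a\ne1/p$. For fixed $\alpha$, we have $\Lambda_p\asymp n^{-\beta/(\beta+\max\{a,1/p\})}$.

## 5 Discussion

*Unknown target distribution.* Suppose $k(x,x)\le\kappa^2$ everywhere, and let $Q_N$ be the empirical law of $N$ independent unlabelled target points. A standard consequence of the operator Bernstein inequality (Minsker, 2017) is that, with probability $1-\alpha$,

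$$\big|\|g\|_{Q_N}^2-\|g\|_Q^2\big|\le\tfrac12\big(\|g\|_Q^2+\eta_N\|g\|^2\big)\quad\text{for all }g\in\mathsf H,\qquad\eta_N=\frac{C\log(eN/\alpha)}N.$$

On this event, (2.1) and (2.2) show that replacing $Q$ by $Q_N$ turns $\Lambda_p$ into at most $\frac32\Lambda_p+\frac12\eta_N$. For $f_0\in\mathcal B$, the test computed with $Q_N$ therefore keeps its level and has power $1-2\alpha$ at squared separation $C(\Lambda_2+\eta_N)$. It requires only generalized eigenproblems of dimension at most $n+N$.

*Composite and two-sample hypotheses.* The proofs of Theorems 4.1 and 4.2 use $Q$ only through the compact map $J$, so they apply to any nonzero compact map from $\mathsf H$ to a Hilbert space. Composing $J$ with an orthogonal projection gives optimal tests of linear hypotheses, such as constancy of $f_*$ under $Q$. Including a group label in the covariate and taking $(f_1,f_2)\mapsto f_1-f_2$ on $\mathsf H\oplus\mathsf H$ gives optimal two-sample tests.

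*Scope.* Our coverage is at least $1-\alpha$ in finite samples. We do not claim the asymptotically exact coverage that Hou and Xia (2026) obtain under their conditions. The procedures use upper bounds $R$ and $\sigma$ on the norm and the noise level. The constants are not optimized and depend on $\kappa R/\sigma$, so the characterization is not uniform as the noise vanishes.

## Appendix A. Proofs of Main Results

We use Hoeffding's inequality, the bounded differences inequality, symmetrization and contraction in their usual forms (Boucheron et al., 2013). We also use the Bretagnolle–Huber inequality: the two error probabilities of any test between laws $\mathbb P_0$ and $\mathbb P_1$ sum to at least $\frac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_0)}$ (Tsybakov, 2009, Chapter 2). The next two lemmas are proved in Appendix B.

**Lemma A.1.**

(a) *If $\xi$ has a finite-rank proxy $V$ with $\|V\|_\infty\le1/2$, then $\mathbb Ee^{\|\xi\|_Q^2/2}\le e^{\operatorname{tr}V}$.*

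(b) *If $G$ is a finite-dimensional centred Gaussian element with $\mathbb E\|G\|_Q^2\ge v>0$, then $\mathbb P(\|G-h\|_Q^2\le\eta v)\le\sqrt{e\eta}$ for all $h\in L^2(Q)$ and $\eta>0$.*

**Lemma A.2.** *For a set $E$ of $q\ge0$ indices, let $R_E=\sum_{i\in E}k_{X_i}\otimes k_{X_i}+\mathcal I$. Then $\mathbb ER_E^{-1}\preceq2\kappa^2(qL_P+\mathcal I)^{-1}$.*

### A.1 Proof of Theorem 4.1

Under $H_0$, Proposition 4.2 with $x=1$ bounds the conditional rejection probability by $6\alpha^2\le\alpha$.

By Propositions 4.2 and 4.3, the display in (c) holds outside an event of probability $8\alpha^2\le\alpha$. When it holds with $h=f_0$, acceptance implies $\|f_*-f_0\|_Q\le22\hat\delta\le C\sqrt{\Lambda_2}$. This proves (a) and the upper bounds in (b) and (c).

The lower bound in (b) follows from Proposition 4.4(a). With the constant $c$ of that proposition, an estimator of $\|f_*-h\|_Q$ with error below $\frac12\sqrt{c\Lambda_2}$ could be thresholded at this value to give a test with total error at most $2\alpha$. This contradiction proves the lower bound in (c). ∎

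### A.2 Proof of Theorem 4.2

(a) The retained indices and the numbers $j_m$ depend only on $\mathbf X$, and the retained $j_m$ are distinct positive integers. By Proposition 4.2, the conditional probability that some retained ball misses $f_*$ is at most $\sum_{j\ge1}6\alpha^{2j}\le\alpha$.

Let $f_*\in\mathcal B^{(m)}$ and $j=j_m$. Let $m'\le m$ be the retained index with $j_{m'}=j$. Then $f_*\in\mathcal B^{(m')}$ and $\hat\Lambda^{(m')}_{1,T_0}\le j\hat\delta^2$. By Propositions 4.1 and 4.2, outside an event of probability $7\alpha^2$,

$$\hat r\le r_{m'}\le\|h_{m'}-f_*\|_Q+22\sqrt j\,\hat\delta\le28\sqrt j\,\hat\delta\le28\big(\hat\Lambda^{(m)}_{1,T_0}+\hat\delta^2\big)^{1/2}.$$

The kernel $k^{(m)}$ inherits Assumption 4.2, because its RKHS is contained in $\mathsf H$ and $k^{(m)}(x,x)\le k(x,x)$. Three applications of Proposition 4.3 finish the proof. The total failure probability is at most $10\alpha^2\le\alpha$.

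(b) The centre satisfies $\mathbb P_f(\|\hat f-f\|_Q>r)\le2\alpha$ on $\mathcal B^{(m)}$. Proposition 4.4(b) for $k^{(m)}$ gives $r^2\ge c\Lambda_1^{(m)}$.

Now suppose that the size condition holds at some $f_0$ with $\|f_0\|\le1/2$, for example at $f_0=0$. Put $\psi=\mathbf 1\{\|\hat f-f_0\|_Q+\hat r>2r\}$. Then $\mathbb E_{f_0}\psi\le2\alpha$. If $f\in\mathcal B$ and $\|f-f_0\|_Q>2r$, then $\psi=1$ whenever the ball contains $f$, so $\mathbb E_f(1-\psi)\le\alpha$. Proposition 4.4(a) forces $4r^2\ge c\Lambda_2$. ∎

### A.3 Proof of Proposition 4.1

Write $S=S_T$, $\lambda=\hat\Lambda_{p,T}$, $A=A_S(\lambda)$, $B=B_S(\lambda)$ and $\Pi=(B+\lambda\mathcal I)^{-1}B$. By (2.3),

$$(\mathcal I-\Pi)L_Q(\mathcal I-\Pi)\preceq\lambda^2(B+\lambda\mathcal I)^{-1}\preceq\lambda\mathcal I,\qquad \Pi L_Q\Pi\preceq B(B+\lambda\mathcal I)^{-1}B\preceq B. \tag{A.1}$$

Since $\sum_{i\in T}f_*(X_i)k_{X_i}=(S-u\mathcal I)f_*$, the decomposition holds with

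$$b=-(\mathcal I-\Pi)f_*-u\Pi S^{-1}f_*,\qquad\xi=\Pi S^{-1}\sum_{i\in T}\varepsilon_ik_{X_i}.$$

By (A.1), $\|(\mathcal I-\Pi)f_*\|_Q^2\le\lambda$ and

$$\|u\Pi S^{-1}f_*\|_Q^2\le u^2\langle S^{-1/2}f_*,AS^{-1/2}f_*\rangle\le u\|A\|_\infty\le\lambda.$$

Hence $\|b\|_Q\le2\sqrt\lambda$.

For $h\in L^2(Q)$, put $g=S^{-1}\Pi J^*h$. Then $\langle h,\xi\rangle_Q=\sum_{i\in T}\varepsilon_ig(X_i)$ and $\sum_{i\in T}g(X_i)^2\le\langle g,Sg\rangle$. So $\xi$ has proxy $V=J\Pi S^{-1}\Pi J^*$. The nonzero eigenvalues of $V$ are those of $S^{-1/2}\Pi L_Q\Pi S^{-1/2}$, which is at most $A$ by (A.1). Thus $N_p(V)\le N_p(A)=\lambda$.

For $p=1$, Lemma A.1(a) applied to $\sqrt{u/(2\lambda)}\,\xi$ gives $\mathbb E\exp\{u\|\xi\|_Q^2/(4\lambda)\}\le e^{u/2}$. Therefore $\mathbb P(\|\xi\|_Q^2>10\lambda)\le e^{-2u}$. The last claim follows because $2+\sqrt{10}<6$. ∎

### A.4 Proof of Proposition 4.2

Condition on $\mathbf X$ and on the labels in $T_0$, and write $\delta=\hat\delta$. By Proposition 4.1, $\hat f_{2,T_a}-f_*=b_a+\xi_a$ for $a=1,2$, where $\xi_1,\xi_2$ are independent and

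$$\|b_a\|_Q\le2\delta,\qquad\|V_a\|_\infty\le\delta^2/u,\qquad\|V_a\|_2\le\delta^2/\sqrt u.$$

Write $f_*-h=Lw$ with $L=\|f_*-h\|_Q$ and $\|w\|_Q\le1$. The inner product in (3.2) equals $L^2+LZ_1+Z_2$, where

$$Z_1=\langle w,b_1+b_2+\xi_1+\xi_2\rangle_Q,\qquad Z_2=\langle b_1+\xi_1,b_2+\xi_2\rangle_Q.$$

We have $|\sqrt{(L^2+LZ_1)_+}-L|\le|Z_1|$, and $|\sqrt{y_+}-\sqrt{z_+}|\le|y-z|^{1/2}$ for all real $y,z$. Hence

$$|\hat L(h)-L|\le|Z_1|+|Z_2|^{1/2}.$$

The variables $\langle w,\xi_1+\xi_2\rangle_Q$ and $\langle b_2,\xi_1\rangle_Q+\langle b_1,\xi_2\rangle_Q$ are sub-Gaussian with variance proxies $2\delta^2/u$ and $8\delta^4/u$. Their absolute values exceed $\sqrt{8x}\,\delta$ and $6\sqrt x\,\delta^2$, respectively, with probability at most $2\alpha^{2x}$ each.

For $t=\pm u/(2\delta^2)$, the element $tV_2^{1/2}\xi_1$ has proxy $t^2V_2^{1/2}V_1V_2^{1/2}$. This operator has norm at most $1/4$ and trace at most $t^2\|V_1\|_2\|V_2\|_2\le u/4$. Integrating first over $\xi_2$ and then using Lemma A.1(a),

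$$\mathbb Ee^{t\langle\xi_1,\xi_2\rangle_Q}\le\mathbb Ee^{\|tV_2^{1/2}\xi_1\|_Q^2/2}\le e^{u/4}.$$

So $|\langle\xi_1,\xi_2\rangle_Q|>5x\delta^2$ has probability at most $2e^{u/4-5xu/2}\le2\alpha^{2x}$.

Outside these three events, $|Z_1|\le(4+\sqrt8)\sqrt x\,\delta$ and $|Z_2|\le15x\delta^2$. Finally, $4+\sqrt8+\sqrt{15}<11$. ∎

### A.5 Proof of Proposition 4.3

Let $\lambda=\Lambda_p$ and $B=B_{S_P}(\lambda)$, and put

$$F_0=B^{1/2}S_P^{-1}B^{1/2},\qquad F=B^{1/2}S_T^{-1}B^{1/2}.$$

The operators $B^{1/2}S^{-1}B^{1/2}$ and $S^{-1/2}BS^{-1/2}$ have the same nonzero eigenvalues. So Lemma 2.1 gives $N_2(F_0)\le N_p(F_0)=\lambda$ and $\hat\Lambda_{p,T}\le\max\{\lambda,N_p(F)\}$. It remains to bound $N_p(F)$.

*Step 1: moments of one block.* Let $K=\lceil24u\rceil\le25u$ and $q=\lfloor|T|/(2K)\rfloor$, which may be zero. Since $|T|\ge n/5$, we have $n/u\le250(q+1)$. Together with $L_P\preceq\kappa^2\mathcal I$, this gives $S_P\preceq251\kappa^2u(qL_P+\mathcal I)$.

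Put $F(E)=u^{-1}B^{1/2}R_E^{-1}B^{1/2}$. By Lemma A.2, $\mathbb EF(E)\preceq C_0F_0$ whenever $|E|=q$, where $C_0=502\kappa^4$.

Choose disjoint sets $E_1,E_1',\dots,E_K,E_K'\subset T$ of size $q$, and let $F_l=F(E_l\cup E_l')$. The $F_l$ are i.i.d. Each is dominated by both $F(E_l)$ and $F(E_l')$, and these two operators are independent. The trace of a product of two positive operators is monotone in each factor. Hence

$$\mathbb EF_l\preceq C_0F_0,\qquad\mathbb E\|F_l\|_2^2\le\operatorname{tr}\big(\mathbb EF(E_l)\,\mathbb EF(E_l')\big)\le C_0^2\|F_0\|_2^2. \tag{A.2}$$

*Step 2: every half of the blocks dominates $F$.* Let $\mathcal G\subset\{1,\dots,K\}$ with $|\mathcal G|\ge K/2$. As $|\mathcal G|\ge u$, we have $|\mathcal G|^{-1}\sum_{l\in\mathcal G}R_{E_l\cup E_l'}\preceq S_T/u$. Inversion is operator decreasing and operator convex, so

$$F\preceq\frac1{|\mathcal G|}\sum_{l\in\mathcal G}F_l. \tag{A.3}$$

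This holds for all such $\mathcal G$ simultaneously.

*Step 3: the Schatten norm.* By (A.2), $\mathbb E\|F_l\|_p\le C_0\|F_0\|_p$. By Markov's and Hoeffding's inequalities, with probability at least $1-e^{-K/8}$, at least half of the blocks satisfy $\|F_l\|_p\le4C_0\|F_0\|_p$. Then (A.3) gives $u^{1-1/p}\|F\|_p\le4C_0\lambda$.

*Step 4: the operator norm.* We adapt the median-of-means argument of Lugosi and Mendelson (2019). Put $t=12C_0\lambda/u$ and

$$Z=\sup_{\|v\|\le1}\frac1K\sum_{l=1}^K\min\{1,\langle v,F_lv\rangle/t\}.$$

With independent random signs $\sigma_l$, symmetrization, contraction and (A.2) give

$$\mathbb EZ\le\frac{C_0\|F_0\|_\infty}t+\frac2{Kt}\mathbb E\Big\|\sum_l\sigma_lF_l\Big\|_2\le\frac{C_0\lambda}{ut}+\frac{2C_0\lambda}{t\sqrt{Ku}}\le\frac14.$$

Changing one block changes $Z$ by at most $1/K$, so $Z\le1/2$ with probability at least $1-e^{-K/8}$. On that event, for each unit vector $v$, at least half of the blocks satisfy $\langle v,F_lv\rangle<t$. Applying (A.3) to those blocks gives $\langle v,Fv\rangle\le t$. Thus $u\|F\|_\infty\le12C_0\lambda$.

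Therefore $\hat\Lambda_{p,T}\le12C_0\Lambda_p$ outside an event of probability $2e^{-K/8}\le2\alpha^3\le\alpha^2$. ∎

### A.6 Proof of Proposition 4.4

Take $p=2$ for (a) and $p=1$ for (b). Write $S=S_P$, $\lambda=\Lambda_p$ and $\nu_j=\nu_j(\lambda)$. Apply $S^{-1/2}$ to orthonormal eigenvectors of $A_S(\lambda)$ with positive eigenvalues. This gives $e_1,\dots,e_D\in\mathsf H$ with

$$\langle e_i,Se_j\rangle=\mathbf 1\{i=j\},\qquad\langle e_i,e_j\rangle_Q-\lambda\langle e_i,e_j\rangle=\nu_j\mathbf 1\{i=j\}. \tag{A.4}$$

One of the two terms defining $N_p(A_S(\lambda))$ equals $\lambda$, which leaves three cases.

*Case 1: $u\nu_1=\lambda$.* Put $g=\sqrt u\,e_1/(1+u\|e_1\|^2)^{1/2}$. By (A.4),

$$\|g\|\le1,\qquad\|g\|_Q^2=\lambda,\qquad n\|g\|_P^2\le u.$$

For $f=f_0+g/4\in\mathcal B$ we have $\mathrm{KL}(\mathbb P_f\|\mathbb P_{f_0})\le u/32$. So every test has total error at least $\frac12e^{-u/32}>4\alpha$. This proves (a). For (b), take $f_0=0$ and the test $\mathbf 1\{\|\hat f\|_Q\ge\sqrt\lambda/8\}$.

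*A prior for the remaining cases.* Choose $a_j\ge0$ with $\sum_ja_j^2\nu_j=\lambda$. With independent standard Gaussian $z_j$, put

$$G=\Big(1+\sum_ja_j^2\|e_j\|^2\Big)^{-1/2}\sum_ja_jz_je_j,$$

and let $\Gamma$ be its covariance operator in $\mathsf H$. By (A.4),

$$\mathbb E\|G\|^2\le1,\qquad\mathbb E\|G\|_Q^2=\operatorname{tr}(L_Q\Gamma)=\lambda, \tag{A.5}$$

and the nonzero eigenvalues of $S^{1/2}\Gamma S^{1/2}$ are the $a_j^2$ times a common factor that is at most one.

*Case 2: $p=2$ and $u\sum_j\nu_j^2=\lambda^2$.* Take $a_j^2=u\nu_j/\lambda$. Then $\operatorname{tr}(\Gamma S\Gamma S)\le\sum_ja_j^4=u$.

Let $c_0=1/(15\sqrt\kappa)$, and let $\mathbb M$ be the law of the data under the prior $f=f_0+c_0G$. Given $\mathbf X$, the vector $(Y_i-f_0(X_i))_i$ is $N(0,I_n+c_0^2W)$, where $W_{ij}=\langle k_{X_i},\Gamma k_{X_j}\rangle$. Since $y-\log(1+y)\le y^2/2$ for $y\ge0$,

$$\mathrm{KL}(\mathbb M\|\mathbb P_{f_0})\le\tfrac14c_0^4\,\mathbb E\|W\|_2^2.$$

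The off-diagonal entries satisfy $\mathbb EW_{12}^2=\operatorname{tr}(\Gamma L_P\Gamma L_P)\le u/n^2$. For the diagonal, apply Assumption 4.2 to the images under $\Gamma$ of an orthonormal basis, and use $L_P\preceq S/n$ and $\mathcal I\preceq S/u$:

$$\mathbb EW_{11}^2\le\mathbb E\big[k(X,X)\|\Gamma k_X\|^2\big]\le\kappa^2\operatorname{tr}(\Gamma L_P\Gamma)\le\frac{\kappa^2}{nu}\operatorname{tr}(\Gamma S\Gamma S)\le\frac{\kappa^2}n.$$

Hence $\mathrm{KL}(\mathbb M\|\mathbb P_{f_0})\le c_0^4(u+\kappa^2)/4\le u/10$.

Let $\mathcal E=\{\|c_0G\|\le1/2,\ \|G\|_Q^2\ge10^{-4}\lambda\}$ and $\pi=\mathbb P(\mathcal E)$. By (A.5) and Lemma A.1(b), $\pi\ge1-4c_0^2-\sqrt e/100\ge0.95$. Let $\mathbb M_1$ and $\mathbb M_0$ be the laws of the data given $\mathcal E$ and given its complement. Then

$$\pi\,\mathrm{KL}(\mathbb M_1\|\mathbb P_{f_0})+(1-\pi)\,\mathrm{KL}(\mathbb M_0\|\mathbb P_{f_0})=\mathrm{KL}(\mathbb M\|\mathbb P_{f_0})+I(\mathbf 1_{\mathcal E};\text{data}).$$

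The mutual information is at most the entropy of $\mathbf 1_{\mathcal E}$, which is below $0.2$. As $u>2.3$,

$$\mathrm{KL}(\mathbb M_1\|\mathbb P_{f_0})\le\frac{u/10+0.2}{0.95}\le\frac u5.$$

Every test between $\mathbb P_{f_0}$ and $\mathbb M_1$ thus has total error at least $\frac12e^{-u/5}$. This exceeds $3\alpha$ because $10^{4/5}>6$. On $\mathcal E$ we have $f\in\mathcal B$ and $\|f-f_0\|_Q^2\ge10^{-4}c_0^2\lambda$, which proves (a).

*Case 3: $p=1$ and $\sum_j\nu_j=\lambda$.* Take $a_j=1$, so that $\Gamma S\Gamma\preceq\Gamma$. Use the prior $f=G/4$. Put $\Gamma'=\Gamma/16$ and $U=\sum_{i\le n}k_{X_i}\otimes k_{X_i}$. The posterior is Gaussian with covariance

$$\Sigma=\Gamma'^{1/2}\big(\mathcal I+\Gamma'^{1/2}U\Gamma'^{1/2}\big)^{-1}\Gamma'^{1/2}\succeq\Gamma'-\Gamma'U\Gamma'.$$

We have $\operatorname{tr}(L_Q\Gamma')=\lambda/16$. Since $\mathbb EU\preceq S$, we also have $\mathbb E\operatorname{tr}(L_Q\Gamma'U\Gamma')\le\lambda/256$. By Markov's inequality, $\operatorname{tr}(L_Q\Sigma)\ge\lambda/32$ with probability at least $7/8$. Lemma A.1(b), applied to the posterior, gives

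$$\mathbb P\big(\|\hat f-f\|_Q^2\le\lambda/1600\big)\le1/8+\sqrt{e/50}<0.36.$$

The prior puts mass at most $1/16$ outside $\mathcal B$. So some $f\in\mathcal B$ has $\mathbb P_f(\|\hat f-f\|_Q^2>\lambda/1600)>1/2>2\alpha$. ∎

### A.7 Proof of Corollary 4.1

If a unit vector $g$ has $\|g\|_P=0<\|g\|_Q$, then $u\nu_1(\lambda)\ge\|g\|_Q^2-\lambda$. Hence $\Lambda_p\ge\|g\|_Q^2/2$ for all $n$.

Conversely, suppose there is no such $g$, and fix $\lambda>0$. The rank bound in Lemma 2.1(a) does not depend on $n$. By (2.2), it therefore suffices to show $\nu_1(\lambda)\to0$. If this fails, there are $\eta>0$ and unit vectors $g_n$ with $\|g_n\|_Q^2\ge\lambda+\eta n\|g_n\|_P^2$ along a subsequence. As $L_P$ and $L_Q$ are compact, a weak limit point $g$ satisfies $\|g\|_P=0$ and $\|g\|_Q^2\ge\lambda$. This is a contradiction. ∎

### A.8 Proof of Proposition 4.5

The argument is of the Berezin–Lieb type familiar in spectral theory. Define $e_1,\dots,e_D$ as in (A.4) for the given $\lambda$, and let $\mathcal V$ be their span. On $\mathcal V$ we have $\|g\|_Q^2\ge\lambda\|g\|^2$. By the Cauchy–Schwarz inequality,

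$$g(x)^2\le\ell_\lambda(x)\big(\|g\|_Q^2+\lambda\|g\|^2\big)\le2\ell_\lambda(x)\|g\|_Q^2\qquad(g\in\mathcal V).$$

Choose a basis $\psi_1,\dots,\psi_D$ of $\mathcal V$ that is orthonormal in $L^2(Q)$ and orthogonal in $L^2(P)$, with $\|\psi_j\|_P$ nondecreasing. Taking $g=\sum_j\psi_j(x)\psi_j$ above yields $\sum_j\psi_j(x)^2\le2\ell_\lambda(x)$.

The spans of $e_1,\dots,e_j$ and of $\psi_j,\dots,\psi_D$ share a nonzero element $g$. It satisfies $\|g\|_Q^2\ge n\nu_j\|g\|_P^2\ge n\nu_j\|\psi_j\|_P^2\|g\|_Q^2$. Hence

$$\frac1{n\nu_j}\ge\|\psi_j\|_P^2\ge\int\frac1\rho\,\psi_j^2\,dQ.$$

Monotonicity of $\varphi$ and Jensen's inequality for the probability measure $\psi_j^2\,dQ$ give $\varphi(1/(n\nu_j))\le\int\varphi(1/\rho)\psi_j^2\,dQ$. Summing over $j$ completes the proof. ∎

### A.9 Proof of Corollary 4.2 and Remark 1

*Upper bounds.* Let $\lambda\le1$ and $d=2C_\ell\lambda^{-1/\beta}$. Proposition 4.5 with $\varphi\equiv1$ shows that at most $d$ of the $\nu_j$ are positive. With $\varphi(y)=y^{-s}$ it gives $\sum_j(n\nu_j)^s\le\Omega d$, since $\mathbb E_Q\rho^s=\mathbb E_P\rho^\theta$.

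Thus $n\nu_1\le(\Omega d)^{1/s}$. Moreover $n\|\nu\|_p\le\Omega^{1/s}d^{\max\{1/p,1/s\}}$, by Hölder's inequality if $s\ge p$ and by $\|\nu\|_p\le\|\nu\|_s$ otherwise. Consequently,

$$N_p(A_{S_P}(\lambda))\lesssim\frac{u^{1-1/p}}n\lambda^{-1/(p\beta)}+\frac un\lambda^{-1/(s\beta)}.$$

Take $\lambda$ to be the larger of $(u^{1-1/p}/n)^{p\beta/(p\beta+1)}$ and $(u/n)^{s\beta/(s\beta+1)}$, and apply (2.2).

*Lower bound, first term.* Take $P=Q$ and $D=\lceil(n/u^{1-1/p})^{p/(p\beta+1)}\rceil$. Trigonometric polynomials of degree less than $D$ satisfy $\|g\|^2\le D^\beta\|g\|_Q^2$. For $\lambda=D^{-\beta}/2$, formula (2.1) gives $\nu_j\ge1/\{2(n+uD^\beta)\}$ for $j\le D$. Since $u^{1-1/p}D^{1/p}\ge nD^{-\beta}$,

$$N_p(A_{S_P}(\lambda))\ge\frac{\max\{nD^{-\beta},u\}}{2(n+uD^\beta)}\ge\frac{D^{-\beta}}4.$$

By (2.2), $\Lambda_p\ge D^{-\beta}/4$.

*Lower bound, second term.* Take $D=1+\lceil(n/u)^{s/(s\beta+1)}\rceil$ and $\tau=(1+(\Omega-1)D)^{1/s}$. Let $P$ have density $1/\tau$ on $[0,1/D]$ and a constant density, necessarily at least one, elsewhere. Then $\mathbb E_Q\rho^s\le\tau^s/D+1-1/D=\Omega$.

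Fix a nonzero $\chi\in C_c^\infty(0,1)$ and let $g(x)=\chi(Dx)$. Its Fourier coefficients are $D^{-1}\hat\chi(j/D)$, where $\hat\chi$ decays rapidly. So $\|g\|^2\le C_\beta D^\beta\|g\|_Q^2$ for a constant $C_\beta$. Also $\|g\|_P^2=\|g\|_Q^2/\tau$. For $\lambda=D^{-\beta}/(2C_\beta)$,

$$u\nu_1(\lambda)\ge\frac{u/2}{n/\tau+C_\beta uD^\beta}\gtrsim D^{-\beta},$$

because $n/u\le D^{\beta+1/s}\lesssim\tau D^\beta$. By (2.2), $\Lambda_p\gtrsim D^{-\beta}$.

*Remark 1.* Here $Q(\rho>t/2)\le(2/t)^{1/a}$. Proposition 4.5 with $\varphi(y)=(2-ty)_+$ gives $\#\{j:n\nu_j\ge t\}\le2d(2/t)^{1/a}$. Hence $n\nu_j\le2(2d/j)^a$. Summing over $j\le d$ gives $n\|\nu\|_p\lesssim d^{\max\{a,1/p\}}$, and the upper bound follows from (2.2).

The two lower-bound computations apply with $1/s$ replaced by $a$. Indeed, $\|g\|_P^2\le(1+a)\|g\|_Q^2$ for all $g$, and $\|g\|_P^2\le(1+a)D^{-a}\|g\|_Q^2$ for $g$ supported in $[0,1/D]$. ∎

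### A.10 Proof of Corollary 4.3

Put $b_p=\max\{1/p,1/s\}$. By Theorem 4.2 and Corollary 4.2, the best worst-case squared radius on $\mathcal B_\gamma$ has order

$$n^{-\gamma/(\gamma+b_1)}+n^{-\beta/(\beta+b_2)}.$$

The first term is the estimation rate. It dominates exactly when $\gamma\le\beta b_1/b_2$, and $b_1/b_2=\min\{2,\max\{1,s\}\}$.

For a single procedure, run Algorithm 1 on the Sobolev kernels indexed by a grid of $[\beta,2\beta]$ that starts at $\beta$ and has mesh at most $1/\log n$. Condition (4.1) holds on this interval with the common constant $C_\ell=2\beta/(\beta-1)$. Rounding $\gamma$ down to the grid increases $n^{-\gamma/(\gamma+b_1)}$ by a factor of at most $e$. ∎

## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma 2.1

(a) The operator $S^{-1/2}$ maps the positive spectral subspace of $S^{-1/2}(L_Q-\lambda\mathcal I)S^{-1/2}$ injectively to a subspace on which the form of $L_Q-\lambda\mathcal I$ is strictly positive. This gives the rank bound, which is finite because $L_Q$ is compact. Formula (2.1) is the Courant–Fischer principle.

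(b) By (2.1), each $\nu_j$ is nonincreasing and Lipschitz in $\lambda$. The rank is locally bounded, so $N_p(A_S(\lambda))$ is continuous and nonincreasing. It is positive for small $\lambda$ and zero for $\lambda\ge\|L_Q\|_\infty$. The unique root and (2.2) follow.

(c) A self-adjoint operator is dominated by its positive part, which gives (2.3). If $B$ satisfies (2.3), then (2.1) bounds $\nu_j(\lambda)$ by the $j$-th eigenvalue of $S^{-1/2}BS^{-1/2}$. ∎

### B.2 Proof of Lemma A.1

(a) We follow Hsu et al. (2012). The element $\xi$ lies in the range of $V$ almost surely. Let $z$ be an independent standard Gaussian vector in that range. Then

$$\mathbb Ee^{\|\xi\|_Q^2/2}=\mathbb Ee^{\langle z,\xi\rangle_Q}\le\mathbb Ee^{\langle z,Vz\rangle_Q/2}=\det(\mathcal I-V)^{-1/2}\le e^{\operatorname{tr}V}.$$

(b) Translating a symmetric convex set cannot increase its measure under a centred Gaussian law (Anderson, 1955), so we may take $h=0$. Let $v_j$ be the eigenvalues of the covariance of $G$ in $L^2(Q)$. For $t>0$,

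$$\mathbb P(\|G\|_Q^2\le\eta v)\le e^{t\eta v}\prod_j(1+2tv_j)^{-1/2}\le e^{t\eta v}(2tv)^{-1/2}.$$

Choose $t=1/(2\eta v)$. ∎

### B.3 Proof of Lemma A.2

Mourtada and Rosasco (2022) prove a trace inequality of this kind. For the operator inequality we compare with population weights, as in the analysis of balancing estimators (Hirshberg and Wager, 2021).

Fix $v\in\mathsf H$. Put $g=(qL_P+\mathcal I)^{-1}v$ and $z=v-\sum_{i\in E}g(X_i)k_{X_i}$. For every $h\in\mathsf H$,

$$\langle v,h\rangle=\langle z,h\rangle+\sum_{i\in E}g(X_i)h(X_i)\le\Big(\|z\|^2+\sum_{i\in E}g(X_i)^2\Big)^{1/2}\langle h,R_Eh\rangle^{1/2}.$$

Taking $h=R_E^{-1}v$ gives $\langle v,R_E^{-1}v\rangle\le\|z\|^2+\sum_{i\in E}g(X_i)^2$.

Now $\mathbb Ez=g$. By independence and Assumption 4.2, $\mathbb E\|z\|^2\le\|g\|^2+q\kappa^2\|g\|_P^2$. Therefore

$$\mathbb E\langle v,R_E^{-1}v\rangle\le2\kappa^2\big(\|g\|^2+q\|g\|_P^2\big)=2\kappa^2\langle v,(qL_P+\mathcal I)^{-1}v\rangle.$$

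∎
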